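\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\BE}{\mathbb E}
\newcommand{\BR}{\mathbb R}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\im}{Im}

\title{The complexity of low-energy quantum dynamics,\\ via flat polynomials}
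\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly a local disturbance of a ground state can become complex. Consider any local Hamiltonian with bounded interaction strength at each qubit, with no assumption on its geometry or spectral gap. We show that flipping $w$ qubits of a ground state and waiting for time $t\ge1$ has the same effect, up to a small constant error, as applying an operator of weight $O(wt^2)$. The response can therefore be predicted from static single-qubit measurements, with sample complexity and runtime singly exponential in $wt^2$. Earlier bounds for general interaction graphs were doubly exponential in $t$. At inverse temperature $\beta$, the same results hold with $t$ replaced by $\beta\sinh(\pi t/\beta)$.

We also show that $wt^2$ is the correct law for ground states. We construct time-independent Hamiltonians in which flipping $w$ qubits of a product ground state runs an arbitrary circuit of polylogarithmic depth on $wt^{2-\eta}$ qubits, for any fixed $\eta>0$. This gives nearly matching, unconditional lower bounds on the weight and on the sample complexity.
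\end{abstract}

\section{Introduction}

Many experiments on quantum matter have the same form: a system in equilibrium is disturbed at a few sites, and a local observable is measured at a time $t$ later. We study how hard it is to predict the outcome, given the Hamiltonian $H$ and static information about the equilibrium state.

The cost of such a prediction is governed by operator growth. If $A$ is the disturbance, we would like to replace $A(t)=e^{iHt}Ae^{-iHt}$ by a combination of Pauli strings that each act on few qubits. The number of qubits is called the \emph{weight}, and the cost of working with such an operator is typically exponential in its weight.

\paragraph{Prior work:}
By the Lieb--Robinson bound~\cite{LR72}, weight $O(t^D)$ suffices for constant error on a $D$-dimensional lattice. McDonough, Yin, Lucas, and Zhang~\cite{MYLZ25} sharpened the dependence on the error $\eps$ to roughly $t^D+t^{D-1}\log\frac1\eps$. On general interaction graphs the known bound is $e^{O(t)}\log\frac1\eps$, due to Kuwahara~\cite{Kuw16}. Correspondingly, the classical algorithm of Wild and Alhambra~\cite{WA23}, which simulates dynamics from a product state, is doubly exponential in $t$. Faster algorithms are known for short times~\cite{LongRange26} and for impurities in noninteracting baths~\cite{Impurity26}.

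The general bounds above do not use the temperature, although cold systems are expected to be slower. The chaos bound of Maldacena, Shenker, and Stanford~\cite{MSS16} limits the growth rate of certain correlators to $2\pi/\beta$ (see also~\cite{MLD26}). Parker et al.~\cite{PCA19} and Avdoshkin and Dymarsky~\cite{AD20} derived analogous rates for operator growth, assuming regular asymptotics of the Lanczos coefficients. Growth laws of the form $\sinh^2$ and $t^2$ have been computed in solvable models~\cite{QS19,BCMW22}.

A related line of work asks how much computation an energy $E$ can drive in time $t$. From the Margolus--Levitin theorem~\cite{ML98}, Lloyd~\cite{Llo00} proposed a limit of $O(Et)$ operations. Jordan~\cite{Jor17} showed that this limit fails when the interactions are strong compared to $E$, and argued that a valid limit needs further physical assumptions. His computer is sequential, so at unit interaction strength it performs $O(t)$ gates.

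Our starting point is in Hamiltonian learning. Bakshi, Liu, Moitra, and Tang~\cite{BLMT24} approximated \emph{imaginary}-time evolution on a Gibbs state using \emph{flat} polynomials, which are accurate near the origin and grow slowly elsewhere. They asked whether their method contains a new kind of locality statement. Narayanan~\cite{Nar24} reduced the degree of these polynomials from exponential to quadratic in the imaginary time, which made a doubly exponential algorithm singly exponential. This suggests the same question in real time.

\begin{question}
Can the real-time response of a ground state be predicted, on every interaction graph, at a cost that is singly exponential in $t$? If so, what is the right exponent?
\end{question}

\paragraph{Our work.}
We show that it can, and that the exponent is $t^2$. More generally, a disturbance of $w$ qubits, which injects energy $O(w)$, reaches weight $O(wt^2)$. Conversely, such a disturbance can drive almost $wt^2$ gates of an arbitrary low-depth circuit. So in this model, the quantity that limits computation is $Et^2$ rather than $Et$.

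\subsection{Problem Statement}

The weight of a Pauli string is the number of qubits on which it is not the identity. An operator has \emph{weight at most $q$} if it is a linear combination of Pauli strings of weight at most $q$. Different strings may act on different qubits.

\begin{defn}[Hamiltonian]
Let $H=\sum_a\lambda_aE_a$, where the $E_a$ are distinct Pauli strings on $n$ qubits and $\lambda_a\in\BR$. We say that $H$ is \emph{$k$-local} if every $E_a$ has weight at most $k$. Its \emph{strength} is the maximum, over qubits $i$, of the sum of $|\lambda_a|$ over the terms acting on $i$.
\end{defn}

We choose the unit of time so that the strength is at most $1$. This class contains bounded-degree Hamiltonians on arbitrary graphs, summable long-range interactions, and mean-field models.

\begin{defn}[Equilibrium state]
For $0\le\beta<\infty$, the \emph{equilibrium state} of $H$ is $\rho=e^{-\beta H}/\tr e^{-\beta H}$. For $\beta=\infty$, an equilibrium state is any state $\rho$ supported on the ground space. We write $\|Y\|_\rho=\tr(\rho Y^\dagger Y)^{1/2}$.
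\end{defn}

A \emph{snapshot} of $\rho$ is the result of measuring each qubit of one copy in an independent, uniformly random Pauli basis~\cite{HKP20}.

\begin{problem}\label{prob:main}
We are given a $k$-local Hamiltonian $H$ of strength at most $1$, parameters $\beta,t,\eps$, Pauli strings $A,B$ of weight at most $w$, and snapshots of an equilibrium state $\rho$. The goal is to estimate the \emph{response} and the \emph{correlation function}
\[R(t)=\tr\left(B\,e^{-iHt}A\rho Ae^{iHt}\right),\qquad C(t)=\tr\left(\rho BA(t)\right)\]
to additive error $\eps$, with probability at least $2/3$.
\end{problem}

Throughout, $w\ge1$ and $0<\eps<1/2$. Runtimes count arithmetic operations, and $k$ is treated as a constant in them.

\subsection{Main Theorems}

Let $\beta'=\beta+1/k$, and define
\[S_\beta(t):=1+\left(k\beta'\sinh\frac{\pi t}{\beta'}\right)^2,\qquad S_\infty(t):=1+(\pi kt)^2.\]
This function is quadratic in $t$ up to $t\approx\beta'$. After that it grows exponentially, at a rate below $2\pi/\beta$.

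\begin{theorem}\label{thm:weight}
Let $H$ be $k$-local with strength at most $1$, let $\beta\in[0,\infty]$ and $t\in\BR$, and let $A$ be a Pauli string of weight at most $w$. There is an operator $\tilde A$ of weight
\[O\left(k\cdot S_\beta(t)\cdot\left(w+\log\tfrac1\eps\right)\right)\]
such that $\|A(t)-\tilde A\|_\rho\le\eps$ for every equilibrium state $\rho$ at inverse temperature $\beta$. The implied constant is absolute.
\end{theorem}

\begin{theorem}\label{thm:algorithm}
Problem~\ref{prob:main} can be solved with
\[\mathfrak n=(2^w/\eps)^{O(S_\beta(t))}\]
snapshots and runtime $\poly(n)\cdot\mathfrak n$. If the Pauli expectations of $\rho$ can be computed in polynomial time, as for product, stabilizer, and matrix product states, then a randomized classical algorithm has the same runtime and needs no snapshots.
\end{theorem}

For a ground state and constant $w$, the cost is $(1/\eps)^{O(1+t^2)}$. This replaces a double exponential on general graphs. At constant error, it also improves on the light-cone cost $e^{O(t^D)}$ on every lattice of dimension $D\ge3$.

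The converse is our main construction. Circuits consist of one- and two-qubit gates, with arbitrary connectivity. From now on, $D$ denotes circuit depth.

\begin{theorem}\label{thm:circuit}
Fix $\eta>0$. Let $U$ be a circuit of depth $D$ on $T$ qubits, where $1\le D,w\le T$. In time $\poly(T)$, one can construct a $4$-local Hamiltonian $H$ of strength at most $1$, acting on these qubits and on ancillas, and a time
\[t=O\left(D^3\cdot T^{\eta}\cdot\sqrt{T/w}\right)\]
with the following properties.
\begin{enumerate}
\item For every $T$-qubit state $\ket\chi$, the state $\ket{0\cdots0}\ket\chi$ is a ground state of $H$.
\item Let $A=X_1\cdots X_w$ flip the first $w$ ancillas. There is a unit vector $\ket\alpha$ such that for all $\ket\chi$,
\[\left\|e^{-iHt}A\,\ket{0\cdots0}\ket\chi-\ket\alpha\otimes U\ket\chi\right\|=O(1/T).\]
\end{enumerate}
\end{theorem}

For example, one flipped qubit, which carries energy at most $2$, can drive a layer of $T$ gates in time $O(T^{1/2+\eta})$. By Theorem~\ref{thm:weight}, even a layer of $T$ NOT gates needs time $\Omega(\sqrt T)$.

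\begin{corollary}\label{cor:optimal}
Fix $\eta\in(0,1)$ and $C>0$. Let $t$ be sufficiently large, let $w\le t^C$, and put $T=\lfloor wt^{2-\eta}\rfloor$. The following hold for $k=4$, $\beta=\infty$, and $\eps=0.1$.
\begin{enumerate}
\item There is an instance with a product ground state in which no operator $\tilde A$ of weight less than $T$ satisfies $\|A(-t)-\tilde A\|_\rho\le\eps$.
\item There is an instance with two equilibrium states that have the same marginals on every set of fewer than $T$ qubits, but have responses $R(t)\ge0.9$ and $R(t)\le-0.9$.
\item Every algorithm for Problem~\ref{prob:main} needs $2^{\Omega(T)}$ copies of $\rho$, even if it may make arbitrary adaptive single-qubit measurements and has unlimited time.
\end{enumerate}
Moreover, suppose that for some $c\in(0,1)$, a classical algorithm solves the case $w=1$, $\rho=\kb{0\cdots0}{0\cdots0}$ in time $\poly(n)\cdot2^{O(t^{2-c})}$. Then the acceptance probability of every $T$-qubit circuit of polylogarithmic depth can be estimated to error $0.11$ in classical time $2^{O(T^{1-c/3})}$.
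\end{corollary}

The Hamiltonians of Theorem~\ref{thm:circuit} have bounded strength but not bounded degree. We do not know whether the exponent $2$ is attained on bounded-degree graphs, and we do not prove that $S_\beta$ is optimal at positive temperature.

\subsection{Technical Overview}

\subsubsection{Flat approximation in real time}

Write $\ad(Y)=[H,Y]$, so that $A(t)=e^{it\ad}(A)$. If $P$ is a polynomial of degree $d$, then $P(\ad)(A)$ has weight at most $w+kd$. We therefore want $P(x)\approx e^{itx}$, where $x$ is the energy that $A$ transfers to the system. Large transfers are exponentially unlikely~\cite{AKL16}, so the error may grow like $e^{r|x|}$ for a small constant $r$.

\paragraph{Prior approach.}
For an arbitrary state, $x$ can have either sign. The function $z\mapsto e^{izx}$ is then bounded by $e^{r|x|}$ only on the strip $|\im z|<r$. As in~\cite{Bar16,WA23}, one maps this strip to the unit disk and truncates a Taylor series. The point $t$ lands at distance $e^{-\Theta(t)}$ from the boundary, so the degree is exponential in $t$.

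\paragraph{Our approach.}
The polynomials of~\cite{BLMT24,Nar24} need to be flat on only one side of the origin. The same is true in real time if the state is in equilibrium. A ground state cannot give up energy, so $x\ge0$, and the strip becomes a half-plane. The point $t$ now lands at distance $\Theta(1/t^2)$ from the boundary. In a Gibbs state, detailed balance suppresses negative $x$, and the strip has width about $\beta/2$. This is the strip used in~\cite{MSS16,AD20}.

\subsubsection{Running a circuit at low energy}

Take $w=1$, and consider a single layer of $t^2$ gates. If each gate had its own two-state clock, then each clock would need energy $1/t$ to turn over in time $t$. The total energy would be $t$, which is too much. We instead use $t$ \emph{switches}, each of which applies $t$ gates using energy about $1/t$.

A switch for $M$ gates needs a clock that is frozen until a weak local term releases it, and that has spectral gap about $1/M$. Feynman's clock~\cite{Fey85} has gap about $1/M^2$. Giving each gate an independent clock, in the spirit of~\cite{BT14}, gives a constant gap, but the ground state then has exponentially small amplitude on the initial and final configurations. We construct a recursive clock on a tree, with gap $M^{-1-\eta}$ and with amplitude $1/2$ on each of these two configurations. Both can be recognized at the root.

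A smooth pulse at the root then throws the switch adiabatically. To remove the time dependence, we let the flipped qubit launch a wave packet whose position generates the pulses. This last step uses Howland's idea~\cite{How74} with a finite clock, as in~\cite{WSO19}. The terms are chosen to be positive semidefinite, so the idle machine is a true ground state.

\section{Preliminaries}

Throughout, we set $r:=1/(4k)$.

\subsection{Nested Commutators}

We use a standard commutator bound~\cite{AKL16,Kuw16}, in a form that also gives a sampling procedure. Let $A$ be a Pauli string of weight at most $w$, and let $N_j:=\prod_{i=0}^{j-1}2(w+ik)$. By the binomial series,
\begin{equation}\label{eq:Nj}
\sum_{j\ge0}N_j\frac{r^j}{j!}=(1-2kr)^{-w/k}\le2^w.
\end{equation}

\begin{proposition}\label{prop:commutator}
In time $\poly(n,j)$, one can sample a random operator $Y_j$ with $\BE Y_j=\ad^j(A)$, which is either zero or a Pauli string of weight at most $w+jk$ times a scalar of modulus $N_j$. In particular, $\ad^j(A)$ has weight at most $w+jk$, and $\|e^{r\ad}(A)\|\le2^w$.
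\end{proposition}

\begin{proof}
Let $Y_0=A$, and suppose $Y_j\ne0$. The terms $E_a$ that anticommute with $Y_j$ meet its support, so their total $|\lambda_a|$ is at most $w+jk$. Choose one of them, taking $E_a$ with probability $|\lambda_a|/(w+jk)$, and set $Y_{j+1}=2(w+jk)\operatorname{sign}(\lambda_a)E_aY_j$. With the remaining probability, or if $Y_j=0$, set $Y_{j+1}=0$. Then $\BE[Y_{j+1}\mid Y_j]=[H,Y_j]$. The last claim follows from $\|\ad^j(A)\|\le N_j$ and~\eqref{eq:Nj}.
\end{proof}

\subsection{Energy Transfer in Equilibrium}

Define the envelope
\[\Phi(x):=\begin{cases}e^{rx}&x\ge0,\\ e^{(\beta/2+r)|x|}&x<0.\end{cases}\]
If $\beta=\infty$, then $\Phi(x)=\infty$ for $x<0$.

\begin{proposition}\label{prop:envelope}
Let $\rho$ be an equilibrium state. If $|f(x)|\le\delta\,\Phi(x)$ for all real $x$, then $\|f(\ad)(A)\|_\rho\le2^{w+1}\delta$.
\end{proposition}

\begin{proof}
Choose a common eigenbasis of $H$ and $\rho$, with eigenvalues $\omega_i$ and $\rho_i$. Let $\nu$ be the measure that puts mass $|A_{ij}|^2\rho_j$ at $\omega_i-\omega_j$, for each pair $i,j$. Then $\|f(\ad)(A)\|_\rho^2=\int|f|^2d\nu$ for every $f$. By Proposition~\ref{prop:commutator}, $\int e^{2rx}d\nu\le4^w$.

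If $\beta=\infty$, then $\nu$ is supported on $[0,\infty)$, and we are done. Otherwise, $\rho_je^{-\beta(\omega_i-\omega_j)}=\rho_i$ and $|A_{ij}|=|A_{ji}|$. Exchanging $i$ and $j$ gives $\int e^{-(\beta+2r)x}d\nu=\int e^{2rx}d\nu$. Hence $\int\Phi^2d\nu\le2\cdot4^w$.
\end{proof}

\subsection{Adiabatic Evolution}

We need the adiabatic theorem to all orders (see, e.g.,~\cite{ASY87}). We include the usual proof, because it matters that the constants do not depend on the norm or the dimension of the Hamiltonian.

\begin{proposition}\label{prop:adiabatic}
Let $J(s)$ be a smooth family of real symmetric matrices on an interval of length at most $1$, constant near both endpoints. Suppose that the kernel of $J(s)$ is spanned by a smooth real unit vector $\phi_0(s)$, and that all other eigenvalues are at least $1/8$. Suppose also that $\|J^{(j)}\|,\|\phi_0^{(j)}\|\le C_j$ for all $j\ge1$.

Then for $\Lambda\ge1$ and any integer $m\ge1$, the solution of $i\psi'=\Lambda J\psi$ that starts at $\phi_0$ ends within $O(\Lambda^{-m})$ of a phase times $\phi_0$. The implied constant depends only on $m$ and the $C_j$.
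\end{proposition}

\begin{proof}
The pseudoinverse of $J$ is $J^+=\frac1{2\pi i}\oint_{|z|=1/16}z^{-1}(J-z)^{-1}dz$. The resolvent has norm at most $16$ on this contour, so $J^+$ and its derivatives are bounded in terms of the $C_j$. Define
\[\phi_{j+1}=iJ^+\phi_j'+c_{j+1}\phi_0,\qquad c_{j+1}'=-\langle\phi_0,(iJ^+\phi_j')'\rangle,\]
with $c_{j+1}=0$ at the left endpoint. Since $\langle\phi_0,\phi_0'\rangle=0$, we get $\langle\phi_0,\phi_j'\rangle=0$ for all $j$. Therefore $J\phi_{j+1}=i\phi_j'$.

It follows that $\tilde\psi=\sum_{j=0}^m\Lambda^{-j}\phi_j$ satisfies $i\tilde\psi'-\Lambda J\tilde\psi=i\Lambda^{-m}\phi_m'$. By induction, every $\phi_j$ is a constant multiple of $\phi_0$ near each endpoint, and for $j\ge1$ it vanishes near the left one. Duhamel's formula gives $\|\psi-\tilde\psi\|=O(\Lambda^{-m})$. At the right endpoint $\tilde\psi$ is a multiple of $\phi_0$ and $\|\psi\|=1$, which proves the claim.
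\end{proof}

\subsection{Distributed Inner Products}

\begin{theorem}[Anshu, Landau, and Liu~\cite{ALL22}]\label{thm:ALL}
Suppose that Alice holds $\mathfrak n$ copies of $\ket{\chi_1}\in\mathbb C^N$ and Bob holds $\mathfrak n$ copies of $\ket{\chi_2}\in\mathbb C^N$. Either the two states are the same Haar-random state, or they are independent Haar-random states. Any protocol with local operations and classical communication that distinguishes these cases with probability $2/3$ needs $\mathfrak n=\Omega(\sqrt N)$.
\end{theorem}

\section{Polynomial Construction}

In this section we prove a real-time counterpart of the flat exponential approximation of~\cite{Nar24}.

\begin{theorem}\label{thm:flat}
For every $\beta\in[0,\infty]$, $t\in\BR$, and $\delta\in(0,1)$, there is a polynomial $P(x)=\sum_{j=0}^dp_jx^j$, with $d\le5S_\beta(t)\log\frac4\delta$, such that
\begin{enumerate}
\item $|P(x)-e^{itx}|\le\delta\,\Phi(x)$ for all real $x$.
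\item $|p_j|\le3^{d+1}r^j/j!$ for all $j$.
\end{enumerate}
Its coefficients can be computed in $\poly(d)$ operations.
\end{theorem}

\begin{lemma}\label{lem:conformal}
There is a conformal map $u$ from $\{-r<\im z<\beta/2+r\}$ onto the unit disk such that $u(0)=0$ and $1-|u(t)|^2\ge1/S_\beta(t)$ for real $t$. Its inverse $z(v)$ satisfies $|z(v)|\le r$ for $|v|\le1/3$.
\end{lemma}

\begin{proof}
If $\beta=\infty$, take $u(z)=z/(z+2ir)$. Then $1-|u(t)|^2=1/(1+4k^2t^2)$.

Otherwise, let $\theta=2\pi r/\beta'=\pi/(2k\beta')\in(0,\pi/2]$. The strip has width $\beta'/2$, so $\zeta=e^{2\pi(z+ir)/\beta'}$ maps it onto the upper half-plane. Take
\[u(z)=e^{-i\theta}\,\frac{\zeta-e^{i\theta}}{\zeta-e^{-i\theta}}=\frac{\sinh(\pi z/\beta')}{\sinh(\pi z/\beta'+i\theta)}.\]
For real $a$, we have $|\sinh(a+i\theta)|^2=\sinh^2a+\sin^2\theta$. Since $\sin\theta\ge1/(k\beta')$,
\[\frac1{1-|u(t)|^2}=1+\frac{\sinh^2(\pi t/\beta')}{\sin^2\theta}\le S_\beta(t).\]

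In both cases, $v\mapsto z(v)/(z(v)+2ir)$ maps the disk into itself and fixes $0$. By the Schwarz lemma, $|z(v)|\le|v|\,(|z(v)|+2r)$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Expand
\[F_x(v):=e^{ixz(v)}=\sum_{j\ge0}L_j(x)v^j.\]
Since $z(0)=0$, each $L_j$ is a polynomial of degree at most $j$. (These are classical polynomials, of Laguerre type if $\beta=\infty$ and of Meixner--Pollaczek type otherwise.) On the disk, $|F_x(v)|=e^{-x\im z(v)}\le\Phi(x)$.

Let $\ell=\lceil2S_\beta(t)\log\frac4\delta\rceil$ and $d=2\ell-1$. We use the de la Vall\'ee Poussin truncation
\[G_x(v):=\sum_{j=0}^{d}\min\left(1,2-\frac j\ell\right)L_j(x)v^j,\qquad P(x):=G_x(u(t)).\]

For Property 1, note that $G_x=2\sigma_{2\ell}-\sigma_\ell$, where $\sigma_m(v)=\sum_{j<m}(1-j/m)L_j(x)v^j$. The Fej\'er kernel is a probability density, so $\sigma_m(v)$ is an average of values of $F_x$. Thus $|F_x-G_x|\le4\Phi(x)$ on the disk. This difference vanishes to order at least $\ell$ at the origin, so the Schwarz lemma gives
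\[|e^{itx}-P(x)|\le4\Phi(x)\,|u(t)|^\ell\le4\Phi(x)\,e^{-\ell/(2S_\beta(t))}\le\delta\,\Phi(x).\]

For Property 2, Cauchy's estimate on $|v|=1/3$ shows that the coefficient of $v^q$ in $z(v)^j$ has modulus at most $3^qr^j$. So the coefficient of $x^j$ in $L_q$ has modulus at most $3^qr^j/j!$, and we sum over $q\le d$. Finally, $P$ is obtained by inverting and composing power series to order $d$.
\end{proof}

\section{A Switch for Many Gates}\label{sec:switch}

We now turn to Theorem~\ref{thm:circuit}. Fix $\eta\in(0,1)$ and an integer $b\ge2$ with $33(1+\log b)\le b^\eta$. In this section and the next, implied constants may depend on $\eta$, and on an integer $m$ that will be chosen in terms of $\eta$. The switch lives on a complete $b$-ary tree of height $h\ge1$, with $M=b^h$ leaves.

\subsection{The Markov Chain}

An active node records, for each of its children, whether that child has not started ($0$), is running ($*$), or has finished ($1$). The allowed records are
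\[\Sigma:=\{0,*\}^b\cup\{1,*\}^b.\]
Define a distribution $Q$ on $\Sigma$ as follows. Give mass $1/4$ to each of $0^b$ and $1^b$. For each $z\in\{0,1\}$ and $1\le j\le b$, spread mass $1/(4b)$ uniformly over the strings in $\{z,*\}^b$ with $j$ stars. The string $*^b$ receives mass from both values of $z$.

We recursively define a graph on a set $\cX_h$, with a distribution $\mu_h$, edge conductances, and two \emph{end states} $e^0,e^1$. The graph $\cX_0=\{e^0,e^1\}$ has the uniform distribution and one edge, of conductance $1/2$. For $h\ge1$, a state $x\in\cX_h$ consists of a record $\sigma\in\Sigma$, together with a state $x_i\in\cX_{h-1}$ for each $i$ with $\sigma_i=*$. We set
\[\mu_h(x):=Q(\sigma)\prod_{i:\sigma_i=*}\mu_{h-1}(x_i).\]
The end state $e^z$ is the record $z^b$, so $\mu_h(e^z)=1/4$ for $h\ge1$. There are two kinds of edges.
\begin{itemize}
\item An \emph{inner edge} moves one $x_i$ along an edge of $\cX_{h-1}$. Its conductance is that of the underlying edge, times $Q(\sigma)\prod_{j\ne i,\,\sigma_j=*}\mu_{h-1}(x_j)$.
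\item A \emph{closing edge} starts from a state $x$ with $\sigma\in\{z,*\}^b$, $\sigma_i=*$, and $x_i=e^z$. It deletes $x_i$ and replaces $\sigma$ by the string $\sigma^{i\to z}$, in which entry $i$ is set to $z$. Its conductance is $\mu_h(x)$.
\end{itemize}
Let $\cE_h(f)=\sum_{\{x,y\}}c(x,y)|f(x)-f(y)|^2$, where the sum is over edges and $c$ is the conductance.

\begin{lemma}\label{lem:poincare}
For every function $f$ on $\cX_h$, we have $\Var_{\mu_h}(f)\le M^{1+\eta}\,\cE_h(f)$.
\end{lemma}

\begin{proof}
The claim is immediate for $h=0$. Suppose that it holds at height $h-1$ with constant $\tau=b^{(h-1)(1+\eta)}\ge1$. Let $F(\sigma)=\BE[f\mid\sigma]$. Given $\sigma$, the running children are independent, so tensorization of variance gives
\begin{equation}\label{eq:within}
\BE\Var(f\mid\sigma)\le\tau\,\cE_h(f).
\end{equation}
It remains to bound $\Var_Q(F)$.

Fix $z$, a record $\sigma\in\{z,*\}^b$, and an index $i$ with $\sigma_i=*$. Let $I_{\sigma,i}$ be the contribution to $\cE_h(f)$ of the inner edges that move child $i$ under the record $\sigma$. Let $I'_{\sigma,i}$ be the contribution of the closing edges from $\sigma$ to $\sigma^{i\to z}$. Put $\bar f(y)=\BE[f\mid\sigma,\,x_i=y]$. Using $\mu_{h-1}(e^z)\ge1/4$, the inductive hypothesis, and Jensen's inequality, we get
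\[|F(\sigma)-\bar f(e^z)|^2\le4\Var(\bar f)\le\frac{4\tau I_{\sigma,i}}{Q(\sigma)},\qquad|\bar f(e^z)-F(\sigma^{i\to z})|^2\le\frac{4I'_{\sigma,i}}{Q(\sigma)}.\]
For fixed $z$, these sets of edges are disjoint as $(\sigma,i)$ varies. Therefore
\begin{equation}\label{eq:coarse}
\sum_{\sigma\in\{z,*\}^b}\ \sum_{i:\sigma_i=*}Q(\sigma)\,|F(\sigma)-F(\sigma^{i\to z})|^2\le8\tau\,\cE_h(f).
\end{equation}

Now start from $\sigma^{(0)}=z^b$, and turn its entries into stars in a uniformly random order. This gives strings $\sigma^{(1)},\dots,\sigma^{(b)}=*^b$. The string $\sigma^{(j)}$, together with its newest star, is uniform over $j\binom bj$ possibilities. Also, $Q(\sigma^{(j)})\ge1/(4b\binom bj)$. By Cauchy--Schwarz and~\eqref{eq:coarse}, for every $0\le q\le b$,
\begin{align*}
\BE|F(\sigma^{(q)})-F(*^b)|^2&\le\Big(\sum_{j=1}^b\frac1j\Big)\sum_{j=1}^bj\,\BE|F(\sigma^{(j)})-F(\sigma^{(j-1)})|^2\\
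&\le(1+\log b)\cdot4b\cdot8\tau\,\cE_h(f).
\end{align*}
The distribution $Q$ is a mixture of the laws of $\sigma^{(q)}$ over $q$ and $z$, so the same quantity bounds $\Var_Q(F)$. Adding~\eqref{eq:within} gives the constant $33b(1+\log b)\tau\le b^{1+\eta}\tau$.
\end{proof}

\subsection{The Hamiltonian}

We give each node of the tree a register of constant dimension. A leaf has basis states $e^0,e^1$, and a blank state $\sqcup$. An internal node other than the root has basis $\Sigma\cup\{\sqcup\}$. The root has basis $\Sigma\cup\{a^0,a^1\}$. At internal nodes, we also write $e^z$ for $z^b$.

A state of $\cX_h$ is stored by writing each active node's record in its register and leaving the other registers blank. There are also two \emph{idle} configurations, again called $a^0$ and $a^1$, in which the root holds $a^0$ or $a^1$ and everything else is blank.

Assign a gate $U_l$ to each leaf $l$. These gates act on pairwise disjoint sets of at most two \emph{data} qubits. The switch Hamiltonian $K$ is the sum of the following positive semidefinite terms.
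\begin{itemize}
\item For each leaf $l$, a term on its register and its data qubits:
\[\kb{e^0}{e^0}+\kb{e^1}{e^1}-\kb{e^1}{e^0}\otimes U_l-\kb{e^0}{e^1}\otimes U_l^\dagger.\]
\item For each internal node, each $z\in\{0,1\}$, each $\sigma\in\{z,*\}^b$, and each $i$ with $\sigma_i=*$, a term $\kb gg$ on that node and its $i$th child, where
\[\ket g=\ket{\sigma,e^z}-\sqrt{\frac{\gamma\,Q(\sigma)}{Q(\sigma^{i\to z})}}\ \ket{\sigma^{i\to z},\sqcup}.\]
Here $\gamma=1/2$ if the child is a leaf, and $\gamma=1/4$ otherwise.
\end{itemize}
Each register is in $O(1)$ terms, each of norm $O(1)$. Every term annihilates both idle configurations, whatever the state of the data. The span of $\cX_h\cup\{a^0,a^1\}$, tensored with the data, is invariant under $K$. We restrict to this space for the rest of the section.

Call a leaf \emph{done} in a state $x\in\cX_h$ if its register holds $e^1$, or if the path to it from the root passes through a record entry equal to $1$. No leaf is done in $a^0$, and every leaf is done in $a^1$. Define the unitary
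\[W:=\sum_{x\in\cX_h\cup\{a^0,a^1\}}\kb xx\otimes\prod_{l\text{ done in }x}U_l.\]

\begin{lemma}\label{lem:gap}
We have $W^\dagger KW=K_0\otimes I$, where $K_0$ is real and does not depend on the gates. The kernel of $K_0$ is spanned by $\ket{a^0}$, $\ket{a^1}$, and $\ket\xi=\sum_x\sqrt{\mu_h(x)}\ket x$. All of its other eigenvalues are at least $M^{-1-\eta}$.
\end{lemma}

\begin{proof}
Unwinding the recursion, each edge of $\cX_h$ either flips one leaf or closes one child at some level. A flip changes whether that leaf is done, and a closing move does not change the set of done leaves. The gates commute, so conjugation by $W$ replaces each $U_l$ by the identity.

In both cases the edge from $x$ to $y$ has conductance $\mu_h(x)$, where $x$ is the state before the move. The ratio $\mu_h(x)/\mu_h(y)$ is $1$ for a flip, and $\gamma Q(\sigma)/Q(\sigma^{i\to z})$ for a closing move. So the quadratic form of $K_0$ at $\sum_x\sqrt{\mu_h(x)}f(x)\ket x$ is exactly $\cE_h(f)$. The result now follows from Lemma~\ref{lem:poincare}.
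\end{proof}

\subsection{Throwing the Switch}

\begin{lemma}\label{lem:pulse}
There is a smooth family $\Pi(s)$ of positive semidefinite operators on the root register, supported in $0<s<2$ and independent of $h$ and of the gates, with the following property. Let $0<\kappa\le M^{-1-\eta}$ and $\Lambda\ge1$. Then evolution under
\[K+\kappa\,\Pi(\kappa s/\Lambda),\qquad0\le s\le2\Lambda/\kappa,\]
takes $\ket{a^0}\ket\chi$ to within $O(\Lambda^{-m})$ of $e^{i\vartheta}\ket{a^1}\otimes\prod_lU_l\ket\chi$. The phase $\vartheta$ does not depend on $\ket\chi$.
\end{lemma}

\begin{proof}
Fix a smooth function $f\ge0$, supported in $(0,1)$, that equals $1$ on $[1/4,3/4]$. Fix a smooth function $\theta$ that equals $0$ for $s\le1/3$ and $\pi/2$ for $s\ge2/3$. Define
\[\ket{v_z(s)}=\cos\theta(s)\ket{e^z}-\sin\theta(s)\ket{a^z},\qquad\Pi_z(s)=f(s)\kb{v_z(s)}{v_z(s)},\]
and let $\Pi(s)=\Pi_0(s)+\Pi_1(2-s)$. The configurations $a^z$ and $e^z$ have the same done leaves, so $\Pi$ commutes with $W$. By Lemma~\ref{lem:gap}, it suffices to show that evolution under $K_0+\kappa\Pi$ takes $\ket{a^0}$ to $\ket{a^1}$, up to a phase and the stated error.

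The first half of the pulse preserves the span of $\cX_h\cup\{a^0\}$. In rescaled time, the evolution on this span is $i\psi'=\Lambda J\psi$, where $J=K_0/\kappa+\Pi_0$. Since $\langle e^0|\xi\rangle=1/2$, the matrix $J(s)$ annihilates the unit vector
\[\phi_0(s)\ \propto\ \tfrac12\cos\theta(s)\,\ket{a^0}+\sin\theta(s)\,\ket\xi.\]
This vector is constant outside $[1/3,2/3]$, so turning $f$ on and off causes no error.

Let $Z$ be the projector onto the span of $\ket{a^0}$ and $\ket\xi$. On $[1/4,3/4]$, Lemma~\ref{lem:gap} gives
\[J\succeq(I-Z)+\kb{v_0}{v_0}.\]
The right side is a sum of two projectors. Its kernel is spanned by $\phi_0$, and its smallest nonzero eigenvalue is $1-\|(I-Z)v_0\|\ge1-\sqrt3/2>1/8$. The derivatives of $J$ and $\phi_0$ are bounded independently of $h$ and $\kappa$. By Proposition~\ref{prop:adiabatic}, the first half takes $\ket{a^0}$ to $\ket\xi$, up to a phase and an error $O(\Lambda^{-m})$. By the same argument, the second half takes $\ket\xi$ to $\ket{a^1}$.
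\end{proof}

\section{Proof of Theorem~\ref{thm:circuit}}

Let $M$ be the smallest power $b^h$, with $h\ge1$, such that $M^2\ge\lceil T/w\rceil$. Thus $M=O(\sqrt{T/w})$. We set
\begin{equation}\label{eq:parameters}
\Lambda=\lceil T^\eta\rceil,\qquad\kappa^{-1}=D\Lambda\lceil M^{1+\eta}\rceil,\qquad t_0=D\,(2\Lambda/\kappa+2\Lambda).
\end{equation}

\subsection{A Time-Dependent Machine}

Each layer of $U$ has at most $T$ gates. After padding with identity gates, divide each layer among $w$ \emph{teams}, so that each team has $M$ switches of $M$ gates in each layer. Let $H_0$ be the sum of the Hamiltonians of all $wDM$ switches. Let $\ket{\psi_0}$ be the state with every switch in $a^0$ and the data in $\ket\chi$. Let $\ket{\psi_1}$ be the state with every switch in $a^1$ and the data in $U\ket\chi$.

Divide $[0,t_0]$ into $D$ equal periods, one for each layer. In each period, apply the pulse of Lemma~\ref{lem:pulse} to all switches of that layer, and then wait for time $2\Lambda$. Let $V_c(s)\succeq0$ be the sum of the pulses of team $c$. It is smooth and vanishes outside $(0,t_0)$. A team has $DM$ switches, so~\eqref{eq:parameters} gives, for each fixed $j\ge1$,
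\begin{equation}\label{eq:variation}
\int_\BR\|V_c^{(j)}(s)\|\,ds=O\left(DM\kappa\cdot(\kappa/\Lambda)^{j-1}\right)=O(\Lambda^{-j}).
\end{equation}

We must allow the teams to be slightly out of step. For $y\in\BR^w$, let $\mathcal U_y(s,s')$ be the propagator from time $s'$ to time $s$ of the Hamiltonian $H_0+\sum_cV_c(s+y_c)$.

\begin{lemma}\label{lem:driven}
There is a phase $\vartheta$, independent of $\ket\chi$ and $y$, such that for all $y\in[-2\Lambda,0]^w$,
\[\|\mathcal U_y(t_0,0)\ket{\psi_0}-e^{i\vartheta}\ket{\psi_1}\|=O(wDM\Lambda^{-m}).\]
Moreover, $\|\partial_{y_c}^j\,\mathcal U_y(s,s')\|=O(\Lambda^{-j})$ for all $y,s,s',c$ and all $j\le m$.
\end{lemma}

\begin{proof}
A delay of at most $2\Lambda$ keeps every pulse inside its own period. During one period, the switches of the other layers are idle in the ideal state, so their terms act as zero. The switches of the current layer act on disjoint registers and data qubits, so they evolve independently. We apply Lemma~\ref{lem:pulse} to each of them and add the errors. Idle states have energy zero, so the delays do not affect the phase.

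For the second claim, Duhamel's formula gives
\[\partial_{y_c}\mathcal U_y(s,s')=-i\int_{s'}^s\mathcal U_y(s,q)\,V_c'(q+y_c)\,\mathcal U_y(q,s')\,dq.\]
The bound follows by induction on $j$, using the product rule and~\eqref{eq:variation}.
\end{proof}

\subsection{Removing the Time Dependence}

Give each team a clock particle with position $x_c\in\{-2\Lambda,\dots,t_0\}$. For $m\ge2$, let $\nabla$ be the central difference formula of range $m$ for the first derivative. It is real and antisymmetric, and it is exact on polynomials of degree less than $m$. By Taylor's theorem, every smooth vector-valued function $F$ satisfies
\begin{equation}\label{eq:stencil}
\|\nabla F(x)-F'(x)\|=O\Big(\sup_{|x'-x|\le m}\|F^{(m)}(x')\|\Big).
\end{equation}
Let $p$ be the Hermitian matrix $-i\nabla$, restricted to the allowed positions, and let $p_c$ be a copy of it acting on particle $c$. Consider the time-independent Hamiltonian
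\[H_1:=H_0+\sum_{c=1}^w\big(p_c+V_c(x_c)\big).\]

Fix a smooth real function $\varphi_*$, supported in $(-2,0)$, such that $\sum_{j\in\BZ}\varphi_*(y+j)^2=1$ for all $y$. Put $\varphi(y)=\Lambda^{-1/2}\varphi_*(y/\Lambda)$. Since $\Lambda$ is an integer,
\begin{equation}\label{eq:normalized}
\sum_{x\in\BZ}\varphi(x-s)^2=1\qquad\text{for all real }s.
\end{equation}
Write $\ket{\varphi_s}=\sum_x\varphi(x-s)\ket x$.

\begin{lemma}\label{lem:autonomous}
If $m$ is a sufficiently large constant, then
\[\left\|e^{-iH_1t_0}\ket{\varphi_0}^{\otimes w}\ket{\psi_0}-e^{i\vartheta}\ket{\varphi_{t_0}}^{\otimes w}\ket{\psi_1}\right\|=O(1/T).\]
\end{lemma}

\begin{proof}
For $x\in\BR^w$ and $0\le s\le t_0$, define
\[\Psi(x,s):=\prod_{c=1}^w\varphi(x_c-s)\cdot\mathcal U_{(x_1-s,\dots,x_w-s)}(s,0)\ket{\psi_0}.\]
This vanishes unless every $x_c$ lies in $(-2\Lambda,t_0)$. By the chain rule, it solves
\[i\partial_s\Psi=\Big(H_0+\sum_c\big(-i\partial_{x_c}+V_c(x_c)\big)\Big)\Psi.\]
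We now restrict $x$ to integer points, and replace each $\partial_{x_c}$ by $\nabla$. By Lemma~\ref{lem:driven} and the product rule,
\[\|\partial_{x_c}^m\Psi(x,s)\|=O(\Lambda^{-m-1/2})\prod_{c'\ne c}|\varphi(x_{c'}-s)|.\]
The error in~\eqref{eq:stencil} is nonzero for only $O(\Lambda)$ values of $x_c$. By~\eqref{eq:normalized}, each replacement therefore causes an error of $\ell_2$ norm $O(\Lambda^{-m})$. So $\|i\partial_s\Psi-H_1\Psi\|=O(w\Lambda^{-m})$, and Duhamel's formula gives
\[\|e^{-iH_1t_0}\Psi(\cdot,0)-\Psi(\cdot,t_0)\|=O(wt_0\Lambda^{-m}).\]
We have $\Psi(\cdot,0)=\ket{\varphi_0}^{\otimes w}\ket{\psi_0}$. By Lemma~\ref{lem:driven}, $\Psi(\cdot,t_0)$ is within $O(wDM\Lambda^{-m})$ of the claimed final state. Finally, $w,D,M,t_0$ are at most $\poly(T)$ and $\Lambda\ge T^\eta$, so $m=O(1/\eta)$ suffices.
\end{proof}

We want each particle to start on a single site. Let $\mathcal O$ be the real reflection that exchanges $\ket0$ and $\ket{\varphi_0}$. It acts only on the positions $-2\Lambda,\dots,0$, where $V_c$ vanishes. So conjugating $H_1$ by $\mathcal O^{\otimes w}$ just replaces $p$ by $\tilde p=\mathcal Op\mathcal O$, and the initial clock state becomes $\ket0^{\otimes w}$. The matrix $\tilde p$ has zero diagonal and norm $O(1)$, with $O(\Lambda)$ nonzero entries in each row.

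\subsection{Encoding in Qubits}

\paragraph{Clocks.}
For each team, use one qubit per position. Write $\sigma_x^\pm$ for its raising and lowering operators, and $n_x=\sigma_x^+\sigma_x^-$. Let $\Gamma_0=\max_x\sum_y|\tilde p_{xy}|=O(\Lambda)$. We replace $\tilde p_c+V_c(x_c)$ by
\begin{equation}\label{eq:clock}
\Big(\sum_{x\ne y}\tilde p_{xy}\,\sigma_x^+\sigma_y^-+\Gamma_0\sum_xn_x\Big)+\sum_xn_x\otimes V_c(x).
\end{equation}
This conserves the number of ones on the clock. With a single one, it equals the original operator plus the constant $\Gamma_0$. With no ones, it is zero. The expression in parentheses is positive semidefinite, because
\[|\tilde p_{xy}|(n_x+n_y)+\tilde p_{xy}\,\sigma_x^+\sigma_y^-+\tilde p_{yx}\,\sigma_y^+\sigma_x^-\succeq0\]
for each pair $x\ne y$. The last sum in~\eqref{eq:clock} consists of positive semidefinite terms, each acting on one clock qubit and one root register.

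\paragraph{Registers.}
Encode each register of dimension $q$ in $q$ qubits, sending its $j$th basis state to the string with a single one in position $j$. Replace $\kb j{j'}$ by $\sigma_j^+\sigma_{j'}^-$. Every term that involves a register acts on two registers, or on one register and at most two other qubits. So the result is $4$-local.

The encoded terms conserve the number $n_v$ of ones in each register $v$. A root is coupled to $O(\Lambda/\kappa)$ clock qubits, each with norm $O(\kappa)$. Hence the total norm of the encoded terms touching any one register is at most some $\Gamma=O(\Lambda)$. Add the $2$-local penalty $\Gamma(n_v-1)^2$ for each register, and call the resulting Hamiltonian $H_2$.

\paragraph{Ground states.}
We claim that $H_2\succeq0$. Fix the values of all the $n_v$. The terms that touch only registers with $n_v=1$ are positive semidefinite, as are the parenthesized clock operators in~\eqref{eq:clock}. Every other term touches a register with $n_v\ne1$, and the total norm of these terms is at most the total penalty. This proves the claim.

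The state with empty clocks, all switches in $a^0$, and arbitrary data has energy zero, so it is a ground state. Its ancilla part is a computational basis state, which we relabel as $\ket{0\cdots0}$. This proves Property 1. Let $A$ flip the qubit at position $0$ in each of the $w$ clocks. Then Lemma~\ref{lem:autonomous} gives Property 2 for $H_2$ at time $t_0$.

\paragraph{Strength.}
A data qubit is in at most $D$ leaf terms. The terms on a register qubit have total norm $O(\Lambda)$, and those on a clock qubit have total norm $O(\Lambda+M\kappa)=O(\Lambda)$. Expanding in Pauli strings changes these bounds by constant factors. So $H_2$ has strength at most some $g=O(D\Lambda)$. We take $H=H_2/g$ and
\[t=g\,t_0=O\left(D^3\Lambda^3M^{1+\eta}\right)=O\left(D^3\,T^{4\eta}\sqrt{T/w}\right).\]
Every step of the construction is explicit and has size $\poly(T)$. Replacing $\eta$ by $\eta/4$ completes the proof of Theorem~\ref{thm:circuit}. \qed

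\section{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
Let $P$ be the polynomial of Theorem~\ref{thm:flat} with $\delta=2^{-w-1}\eps$. Its degree is $d=O(S_\beta(t)(w+\log\frac1\eps))$. Put $\tilde A=P(\ad)(A)$. By Proposition~\ref{prop:commutator}, $\tilde A$ has weight at most $w+kd$. Proposition~\ref{prop:envelope}, applied to $f(x)=e^{itx}-P(x)$, gives $\|A(t)-\tilde A\|_\rho\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Since $\rho$ commutes with $H$, we have $R(t)=\tr(\rho A(-t)BA(-t))$. Let $\tilde A=\sum_{j\le d}p_j\ad^j(A)$ be the approximation to $A(-t)$ constructed above, with error $\eps/6$. Since $\|A(-t)\|_\rho=1$, Cauchy--Schwarz gives
\[|R(t)-\tr(\rho\tilde A^\dagger B\tilde A)|\le\frac\eps6\left(2+\frac\eps6\right)\le\frac\eps2.\]

Using Proposition~\ref{prop:commutator}, sample $Y=\sum_{j\le d}p_jY_j$, so that $\BE Y=\tilde A$. This operator has at most $d+1$ Pauli terms. By Property 2 of Theorem~\ref{thm:flat} and~\eqref{eq:Nj}, their coefficients have total modulus at most $3^{d+1}2^w$. Let $Y'$ be an independent copy. Then $Y^\dagger BY'$ has expectation $\tilde A^\dagger B\tilde A$. It has at most $(d+1)^2$ Pauli terms, each of weight at most $3w+2kd$.

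One snapshot gives an unbiased estimate of the expectation of any Pauli string of weight $q$. The estimate is $3^q$ times the product of the outcomes on its support if the measured bases match the string, and $0$ otherwise. Applying this to each term of $Y^\dagger BY'$ gives an unbiased estimate of $\tr(\rho\tilde A^\dagger B\tilde A)$, of modulus $e^{O(w+kd)}$. By Chebyshev's inequality, the average of
\[e^{O(w+kd)}/\eps^2=(2^w/\eps)^{O(S_\beta(t))}\]
independent estimates has error at most $\eps/2$ with probability at least $5/6$.

For $C(t)$, we approximate $A(t)$ instead of $A(-t)$, and use $BY$ in place of $Y^\dagger BY'$. If the Pauli expectations of $\rho$ can be computed, we use them in place of the snapshot estimates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
We have $w\le T\le t^{C+2}$ and $\sqrt{T/w}\le t^{1-\eta/2}$. So Theorem~\ref{thm:circuit}, applied with a sufficiently small parameter, runs any circuit of depth $O(\log T)$ on $T$ qubits in time at most $t$. By scaling $H$ down, we may assume that the time is exactly $t$. Let $B$ be the Pauli $Z$ operator on a designated output qubit. For $\rho=\kb{0\cdots0}{0\cdots0}\otimes\rho_{\mathrm{data}}$, we then have
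\begin{equation}\label{eq:readout}
R(t)=\tr(B\,U\rho_{\mathrm{data}}U^\dagger)\pm O(1/T).
\end{equation}

For Part 1, take $U=X^{\otimes T}$, and let $\rho$ be the all-zeros state. Up to error $O(1/T)$, the unit vector $A(-t)\ket{0\cdots0}$ is supported on strings with at least $T$ ones. If $\tilde A$ has weight less than $T$, then $\tilde A\ket{0\cdots0}$ has no component on these strings.

For Part 2, let $U$ be a tree of CNOT gates that computes the parity of the data, and take $\rho_{\mathrm{data}}=(I\pm Z^{\otimes T})/2^T$. These states agree on every set of fewer than $T$ qubits. By~\eqref{eq:readout}, their responses are within $O(1/T)$ of $1$ and $-1$.

For Part 3, let $T'=\lfloor T/3\rfloor$. The data consist of two $T'$-qubit states $\ket{\chi_1},\ket{\chi_2}$, with the remaining data qubits in $\ket0$. The circuit pairs the $j$th qubits of the two states, and writes on a fresh qubit whether this pair is a singlet. It then computes the parity of these $T'$ bits. This takes depth $O(\log T)$ and measures the swap operator, so
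\[R(t)=|\langle\chi_1|\chi_2\rangle|^2\pm O(1/T).\]
The overlap is $1$ for equal states, and has mean $2^{-T'}$ for independent Haar-random states. So a constant number of runs of the algorithm distinguishes the two cases of Theorem~\ref{thm:ALL}. Alice and Bob can perform adaptive single-qubit measurements using classical communication, so $\Omega(2^{T'/2})$ copies are needed.

For the last claim, apply Theorem~\ref{thm:circuit} with $w=1$ and a sufficiently small parameter. A circuit of polylogarithmic depth on $T$ qubits then runs in time $t=O(T^{1/2+c/12})$, on $n=\poly(T)$ qubits. By~\eqref{eq:readout}, an estimate of $R(t)$ gives its acceptance probability. The runtime is $\poly(T)\cdot2^{O(t^{2-c})}=2^{O(T^{1-c/3})}$.
\end{proof}

\end{document}
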